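# A Critical Prior Variance for Myopic Allocation With a Normal Concomitant Variable

Claude

*Autonomous unpublished manuscript*

We ask whether the myopic rule remains asymptotically optimal in Woodroofe's one-armed bandit problem when the covariate and the prior are both normal. The answer depends on the tails of the errors and on the ratio $r$ of the prior variance to the covariate variance. For Student errors there is a critical ratio at $r=1$, and for Laplace or logistic errors there is one at the golden ratio, whatever the scale of the errors. Below it, the myopic rule is within a constant of the Bayes value for all discount factors $\alpha$. Above it, the rule loses an explicit power of $1/(1-\alpha)$, although the Bayes regret is at most of order $\log^2(1-\alpha)$. For normal errors the loss is bounded if $r<3$, and polynomial if $r>3$ and the error variance is large enough. With normal errors the same constant 3 governs any number of treatments.

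KEY WORDS: Sequential allocation; Myopic rule; Covariates; Bayes regret; Large deviations.

## 1. INTRODUCTION AND SUMMARY

Suppose that a physician gives each arriving patient whichever of two treatments, a standard or a new one, currently looks better for that patient. She never experiments deliberately, but patients differ, and so she keeps learning. Woodroofe (1979) studied this situation when the advantage of the new treatment is

$$Y=X+\Theta+Z. \tag{1.1}$$

Here $X$ is a covariate seen before the decision, $\Theta$ is unknown and has prior distribution $\pi$, and $Z$ is an error with mean zero and known density $g$. The response $Y$ is received and observed only when the new treatment is used, and responses are discounted by a factor $\alpha$. The *myopic rule* uses the new treatment when $X$ plus the posterior mean of $\Theta$ is positive. Woodroofe showed, under regularity conditions, that this rule is asymptotically optimal to second order as $\alpha\to1$, and Sarkar (1991) extended the result.

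As Goldenshluger and Zeevi (2009, Sec. 3.4) point out, those conditions confine the prior to an interval, while the covariate ranges over the whole line. They therefore exclude the most familiar instance of (1.1), in which $X$ and $\Theta$ are normal. We ask whether the conclusion holds there.

Choose units so that $X$ is standard normal, and let $\Theta$ be normal with any mean and with variance $r>0$. Let $T=1/(1-\alpha)$, and let $L_\alpha$ be the optimal expected discounted reward minus that of the myopic rule. Theorem 1 identifies, for a wide range of error laws, a number $\omega$ such that

$$\sup_\alpha L_\alpha<\infty\ \text{ if }\omega>1,\qquad L_\alpha=T^{\,1-\omega+o(1)}\ \text{ if }\omega<1. \tag{1.2}$$

Some cases follow, with $v_n=(1/r+n/\sigma^2)^{-1}$.

| Errors | $\omega$ | $\omega>1$ when |
|---|---|---|
| Student, with finite mean | $1/r$ | $r<1$ |
| Laplace or logistic | $1/r+1/(1+r)$ | $r<(1+\sqrt5)/2$ |
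| Normal, variance $\sigma^2$ | $\inf_{n\ge1}\{1/(r-v_n)+1/(1+v_n)\}$ | $r<3$, for every $\sigma$ |
| $g(z)\propto\exp(-b\lvert z\rvert^\beta)$, $\beta>2$ | $1+1/r$ | always |

The optimal policy falls short of a physician who knows $\Theta$ by only $O(\log^2T)$. Thus the myopic rule is far from asymptotically optimal when $\omega<1$. For example, if $X$, $\Theta$, and $Z$ are normal with standard deviations 1, 3, and 6, then $L_\alpha=T^{3/5+o(1)}$.

The reason for (1.2) is as follows. If the posterior mean drops to $-u$, then about $e^{u^2/2}$ patients pass before the new treatment is tried again. The probability that this happens, and that a typical patient would nevertheless benefit from the new treatment, is about $e^{-\omega u^2/2}$. The product is small if $\omega>1$. If $\omega<1$, it grows until the wait reaches $T$.

Theorem 2 treats any number of treatments with normal errors, allowing correlated normal covariates and priors. The loss is bounded if every contrast has prior variance less than three times its covariate variance. The constant 3 comes from a reflection argument, and it cannot be increased for any number of treatments.

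There has been much recent work on myopic, or greedy, rules. Schmit and Riquelme (2018) obtain logarithmic regret in a model like our several-treatment model, with parameters and estimates confined to a bounded interval. Kannan et al. (2018), Bastani, Bayati, and Khosravi (2021), Raghavan et al. (2023), and Kim and Oh (2024) prove favorable results for linear models with sufficiently diverse regressors. Raghavan et al. allow any prior, but they perturb every regressor, which excludes the unknown intercept in (1.1). Banihashem et al. (2023) study failures without covariates, and Slivkins, Xu, and Zuo (2025) separate sublinear from linear regret for structured models with bounded mean rewards. None of these results yields the thresholds or the intermediate powers in (1.2).

We borrow from Agrawal and Goyal (2013) the idea of studying the reciprocal of a selection probability. Honda and Takemura (2014) used long waits of this kind to show that Thompson sampling can have polynomial regret. That tails decide a conflict between prior and data goes back at least to Dawid (1973).

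## 2. STRUCTURE OF THE MYOPIC LOSS

In this section we reduce the problem to a question about large deviations of posterior means. We allow several treatments from the start, since the argument is no longer.

### 2.1 The Model

There are $K\ge2$ treatments. The covariate vectors $X(1),X(2),\dots$ are independent and normal in $R^K$, with mean zero and covariance matrix $S$. We write $X$ for a further independent copy. A *contrast* is a vector whose coordinates sum to zero. We suppose that $c'Sc>0$ for every nonzero contrast $c$, and we call $c$ a *unit contrast* if $c'Sc=1$.

The vector $\Theta$ has prior $\pi$. In this section we assume only that $E\exp(\eta|\Theta|^2)<\infty$ for some $\eta>0$. The errors $Z_{a,n}$ are iid with mean zero and density $g$. The covariates, the errors, and $\Theta$ are independent. If patient $k$ is the $n$th to receive treatment $a$, the response is $X_a(k)+W_{a,n}$, where $W_{a,n}=\Theta_a+Z_{a,n}$. Model (1.1) is the case in which $K=2$ and the second coordinates of $X$ and $\Theta$ vanish.

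Let $\mathcal F_k$ denote the data from the first $k$ patients under the myopic rule, and let $m(k)=E(\Theta\mid\mathcal F_k)$. The rule gives patient $k+1$ the treatment $\delta_{k+1}$ that maximizes $X_a(k+1)+m_a(k)$. Let $U_\alpha(\pi)$ be the supremum over policies of the expected total response, patient $k$ having weight $\alpha^{k-1}$, and put

$$M(\theta)=E\max_a(X_a+\theta_a),\qquad R_\alpha=T\int M\,d\pi-U_\alpha(\pi).$$

Thus $R_\alpha\ge0$ is the Bayes regret. The regret of the myopic rule is $R^0_\alpha=R_\alpha+L_\alpha$.

The letter $C$ denotes positive constants that do not depend on $\alpha$, $\Phi$ is the standard normal distribution function, and $e_a$ is the $a$th coordinate vector.

### 2.2 Selection Probabilities

Let $\Gamma_a=\{y:y_a\ge y_j\text{ for all }j\}$ and $p_a(\theta)=\Pr(X+\theta\in\Gamma_a)$. Ties have probability zero, so $p_a=\partial M/\partial\theta_a$. Define

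$$D(\theta,m)=M(\theta)-M(m)-\sum_ap_a(m)(\theta_a-m_a).$$

This is the expected shortfall on one patient from acting as if the parameter were $m$ when it is $\theta$. Hence

$$R^0_\alpha=\sum_{k\ge0}\alpha^kE\,D(\Theta,m(k)). \tag{2.1}$$

Adding one independent standard normal variable to all coordinates of $X$ changes neither $M$, nor $p_a$, nor any contrast of $X$. In this subsection we may therefore take $S$ to be nonsingular. Let $d_a(\theta)$ be the distance from $\theta$ to $\Gamma_a$ in the norm $\|y\|=(y'S^{-1}y)^{1/2}$, and note that $d_a(\theta)\le C|\theta|$. Let $\bar p_a(\theta,m)$ be the maximum of $p_a$ on the segment from $m$ to $\theta$.

*Lemma 1:* For all $\theta$, $m$, and $a$:

(a) $p_a(\theta)\ge C^{-1}(1+|\theta|)^{-K}\exp\{-d_a(\theta)^2/2\}$.

(b) $|\nabla p_a(\theta)|\le C(1+|\theta|)p_a(\theta)$.

(c) If $d_a(m)>0$, there is a unit contrast $c$ such that $c'm=-d_a(m)$ and $p_a(y)\le\Phi(c'y)$ for all $y$.

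(d) $D(\theta,m)\le C|\theta-m|^2$, and

$$D(\theta,m)\le C(1+|\theta|+|m|)\sum_a(\theta_a-m_a)^2\,\bar p_a(\theta,m).$$

*Proof:* Let $y$ be the point of $\Gamma_a$ nearest to $\theta$, and let $d=d_a(\theta)$. The points $y+z$ with $z\in\Gamma_a$ and $\|z\|\le1/(1+d)$ lie in $\Gamma_a$ and fill a volume proportional to $(1+d)^{-K}$. At these points the density of $X+\theta$ is at least $C^{-1}e^{-d^2/2}$. This proves (a).

Next, $\nabla p_a(\theta)=E(S^{-1}X;B)$, where $B=\{X+\theta\in\Gamma_a\}$. In particular, $\nabla p_a$ is bounded. Jensen's inequality gives

$$\exp\{\tfrac14[E(\|X\|\mid B)]^2\}\le E\exp(\tfrac14\|X\|^2)/p_a(\theta).$$

Thus (b) follows from (a).

For (c), let $y$ be the point of the convex cone $\Gamma_a$ nearest to $m$, and put $c=S^{-1}(y-m)/d_a(m)$. Then $c'Sc=1$, $c'y=0$, and $c'z\ge0$ on $\Gamma_a$. Since $\Gamma_a$ contains all constant vectors, $c$ is a contrast. Both assertions follow.

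Finally, the Hessian $(M_{aj})$ of $M$ is bounded and symmetric, has zero row sums, and is nonpositive off the diagonal. Therefore $\sum_{a,j}M_{aj}y_ay_j\le2\sum_aM_{aa}y_a^2$. Part (d) now follows from (b) and Taylor's theorem. ∎

### 2.3 Elementary Bounds

Let $H=1+|\Theta|+\sup_k|m(k)|$. For small $\eta$, the submartingale $\exp(\eta|m(k)|^2)$ is bounded in $L^2$. By Doob's inequality,

$$E\exp(\eta H^2)<\infty\quad\text{for some }\eta>0. \tag{2.2}$$

We also need a simple estimator. Choose a point $z_0$ at which the distribution function $G$ of the errors has a positive derivative. Then $|G(z_0\pm w)-G(z_0)|\ge w/C$ for $0<w\le1$. Let $\hat\theta_{a,n}+z_0$ be the sample $G(z_0)$-quantile of $W_{a,1},\dots,W_{a,n}$. By Hoeffding's inequality, there is a $\kappa>0$ for which

$$\Pr(|\hat\theta_{a,n}-\Theta_a|>w\mid\Theta)\le2e^{-\kappa nw^2},\qquad0<w\le1. \tag{2.3}$$

For $n\ge0$, let $\xi_{a,n}=\Theta_a-m_a(k)$ if patient $k+1$ is the $(n+1)$st to receive treatment $a$. Let $\xi_{a,n}=0$ if there is no such patient.

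*Lemma 2:* For each $q\ge1$, $E|\xi_{a,n}|^q\le C_q(n+1)^{-q/2}$.

*Proof:* Let $\tilde\theta$ be $\hat\theta_{a,n}$ truncated to $[-n,n]$, with $\tilde\theta=0$ if $n=0$. Let $A_k$ be the event that patient $k+1$ is the $(n+1)$st to receive $a$. It is determined by $\mathcal F_k$ and $X(k+1)$, and on it $\tilde\theta$ is known at time $k$. Since $X(k+1)$ is independent of $(\mathcal F_k,\Theta)$, Jensen's inequality gives

$$E(|m_a(k)-\tilde\theta|^q;A_k)\le E(|\Theta_a-\tilde\theta|^q;A_k).$$

Summing over $k$, we find that $E|\xi_{a,n}|^q\le2^qE|\Theta_a-\tilde\theta|^q$.

Now $|\Theta_a-\tilde\theta|\le\min(1,|\Theta_a-\hat\theta_{a,n}|)$ unless $|\Theta_a|>n$ or $|\Theta_a-\hat\theta_{a,n}|>1$. The exceptional event has exponentially small probability, and on it $|\Theta_a-\tilde\theta|\le|\Theta_a|+n$. The lemma follows from (2.3). ∎

*Lemma 3:* $R_\alpha=O(\log^2T)$.

*Proof:* We use an upper confidence rule, like the nearly myopic rule of Goldenshluger and Zeevi (2009). Let $n_0=\lceil3\kappa^{-1}\log T\rceil$ and $w_n=(n_0/n)^{1/2}$. Use each treatment $n_0$ times. Thereafter maximize $X_a+y_a$, where $y_a=\hat\theta_{a,n}+w_n$ if $a$ has been used $n$ times.

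Let $B$ be the event that $|\hat\theta_{a,n}-\Theta_a|\le w_n$ for all $a$ and $n_0\le n\le T^2$. By (2.3), $\Pr(B^c\mid\Theta)\le2K/T$. Given $\Theta$ and the errors, the expected shortfall on any patient is at most $C(1+|\Theta|)$. So the initial stage, the event $B^c$, and the patients after time $T^2$ contribute $O(\log T)$ to the regret.

For the other patients, $0\le y_a-\Theta_a\le2w_n\le2$. A patient given $a$ has shortfall at most $2w_n$, and has none if $X+y-2w_ne_a\in\Gamma_a$. By Lemma 1(b) and the monotonicity of $p_a$ in its $a$th argument,

$$p_a(y)-p_a(y-2w_ne_a)\le C(1+|\Theta|)w_n\,p_a(y).$$

Hence the $(n+1)$st use of $a$ costs at most $C(1+|\Theta|)w_n^2$ in conditional expectation. Summing over $a$ and $n\le T^2$ gives $O(\log^2T)$. ∎

### 2.4 An Upper Bound

We first adapt the dynamic programming relation of Woodroofe (1979, Sec. 2.3). Let $m$ be the mean of $\pi$, let $\pi^a$ be the posterior after one use of $a$, and let $\rho_a=\alpha\{EU_\alpha(\pi^a)-U_\alpha(\pi)\}$. Then $\rho_a\ge0$, because an extra observation may be ignored. The optimality equation gives

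$$M(m+\rho)=(1-\alpha)U_\alpha(\pi)\le\int M\,d\pi. \tag{2.4}$$

Treating one patient myopically and then continuing optimally has value $M(m)+\sum_ap_a(m)\rho_a+\alpha U_\alpha(\pi)$. This is $U_\alpha(\pi)-D(m+\rho,m)$. Iterating, and noting that the discounted remainder tends to zero, we obtain

$$L_\alpha=\sum_{k\ge0}\alpha^kE\,D(m(k)+\rho(k),m(k)), \tag{2.5}$$

where $\rho(k)$ is computed from the posterior given $\mathcal F_k$.

For a unit contrast $c$, define

$$\Psi_c(u)=\Pr\{c'(X+\Theta)>0,\text{ and }c'm(k)\le-u\text{ for some }k\}.$$

*Lemma 4:* Let $\omega>0$. Suppose that $\Psi_c(u)\le\exp\{-\tfrac12\omega u^2+o(u^2)\}$ as $u\to\infty$, for each unit contrast $c$. If $\omega>1$, then $\sup_\alpha L_\alpha<\infty$. If $\omega\le1$, then $R^0_\alpha\le T^{1-\omega+o(1)}$.

*Proof:* Fix $s\in(0,1]$ with $s<\omega$, and put

$$J_k=\max_a\frac{\bar p_a(\Theta,m(k))}{p_a(m(k))^s},\qquad J=\sup_kJ_k.$$

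We first show that

$$EJ^q<\infty\quad\text{for }1<q<\omega/s. \tag{2.6}$$

Let $A_c=\sup_k\max\{0,-c'm(k)\}$ and $Q_c=\Phi(c'\Theta)\exp(sA_c^2/2)$. Since $E\{\Phi(c'\Theta);A_c>u\}\le\Psi_c(u)$, we have $EQ_c^q<\infty$ for $1<q<\omega/s$.

If $d=d_a(m(k))>0$, Lemma 1(c) supplies a $c$ with $d\le A_c$ and $\bar p_a(\Theta,m(k))\le\Phi(-d)+\Phi(c'\Theta)$. Combining this with Lemma 1(a), which also covers $d=0$, gives

$$J\le CH^K(1+\sup_cQ_c).$$

Because $0<(\log\Phi)'(x)\le1+|x|$, we have $|\log Q_c-\log Q_{\tilde c}|\le C|c-\tilde c|H^2$. The unit contrasts form a compact set. So, for each $\epsilon>0$, $\sup_cQ_c$ is at most $\exp(\epsilon H^2)$ times the maximum of finitely many $Q_c$. Now (2.6) follows from (2.2) and Hölder's inequality.

We shall use the identity

$$E\{h\,p_a(m(k))\}=E\{h;\ \delta_{k+1}=a\}, \tag{2.7}$$

valid for nonnegative functions $h$ of $(\mathcal F_k,\Theta)$. Both $J_k$ and $H_k=1+|\Theta|+|m(k)|$ are such functions.

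Suppose that $\omega>1$, and take $s=1$. Write $m=m(k)$, $\rho=\rho(k)$, $p_*=\min_ap_a(m)$, and

$$\Delta=E\{D(\Theta,m)\mid\mathcal F_k\}=E\{M(\Theta)\mid\mathcal F_k\}-M(m).$$

By (2.4), $D(m+\rho,m)+\sum_ap_a(m)\rho_a\le\Delta$, and all terms are nonnegative. Thus $|\rho|\le\Delta/p_*$. By Lemma 1(d), for $0<\eta<1$,

$$D(m+\rho,m)\le\min(\Delta,C\Delta^2/p_*^2)\le C\Delta^{1+\eta}p_*^{-2\eta}.$$

Lemma 1(a) gives $1/p_*\le\exp(CH_k^2)$. By Jensen's inequality and Lemma 1(d),

$$E\,D(m+\rho,m)\le C\sum_aE\{e^{C\eta H_k^2}(H_kJ_k)^{1+\eta}|\Theta_a-m_a|^{2+2\eta}p_a(m)\},$$

with $C$ independent of $\eta$. Apply (2.7), then bound $H_k$ and $J_k$ by $H$ and $J$, and sum over $k$. By (2.5),

$$L_\alpha\le C\sum_a\sum_{n\ge0}E\{e^{C\eta H^2}(HJ)^{1+\eta}|\xi_{a,n}|^{2+2\eta}\}.$$

For small $\eta$, the factor $e^{C\eta H^2}(HJ)^{1+\eta}$ has a finite moment of order greater than one, by (2.2) and (2.6). Hölder's inequality and Lemma 2 then bound the $n$th term by $C(n+1)^{-1-\eta}$. This proves the first assertion.

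Suppose now that $\omega\le1$, and take any $s\in(0,\omega)$. Since $p^s\le T^{1-s}(p+1/T)$, we have $\bar p_a\le T^{1-s}J_k\{p_a(m(k))+1/T\}$. Insert this in Lemma 1(d), and use (2.1) and (2.7). As the $(n+1)$st use of a treatment cannot precede patient $n+1$,

$$R^0_\alpha\le CT^{1-s}\Big\{\sum_{a,n}\alpha^nE(HJ\xi_{a,n}^2)+E(H^3J)\Big\}=O(T^{1-s}\log T).$$

Let $s$ increase to $\omega$. ∎

### 2.5 A Lower Bound

Let $N_k$ be the number of uses of treatment 1 among the first $k$ patients. The next lemma measures the cost of one long wait.

*Lemma 5:* Let $T\ge2$. Let $\ell,n\ge0$ be integers and $q_0,q_1\in(0,1]$, with $q_1\ge1/T$ and $\ell+n/q_0\le T$. Let the event $B$ and the integer $N\ge0$ be determined by $\Theta$, the errors, and $X(1),\dots,X(\ell)$. Suppose that on $B$ we have $N_\ell=0$, $N\le n$, and, for $k\ge\ell$,

$$p_1(m(k))\ge q_0\ \text{ if }N_k<N,\qquad p_1(m(k))\le q_1\ \text{ if }N_k=N.$$

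Then $8R^0_\alpha\ge q_1^{-1}E\{p_1(\Theta-e_1);B\}-1$.

*Proof:* Condition on $\Theta$, the errors, and the first $\ell$ covariates, and suppose that $B$ occurs. Let $\tau$ be the first $k\ge\ell$ with $N_k=N$. Then $E\tau\le\ell+n/q_0\le T$, so $E\alpha^\tau\ge\alpha^T\ge1/4$. It follows that

$$E\sum_{k\ge\ell}\alpha^k1\{N_k=N\}\ge\frac14\sum_{j\ge0}\alpha^j(1-q_1)^j\ge\frac1{8q_1}.$$

A patient loses at least one unit if $X+\Theta-e_1\in\Gamma_1$ and treatment 1 is withheld. Hence $D(\Theta,m(k))\ge[p_1(\Theta-e_1)-q_1]^+$ at each of these times. Substitute in (2.1). ∎

## 3. THE CRITICAL RATIO

### 3.1 The Main Result

We return to (1.1), with $X$ standard normal and $\Theta$ normal with mean $\nu$ and variance $r>0$. Define

$$\lambda_\beta=\sup_{z<1}\frac{1-z^2}{(1-z)^\beta}\quad(0<\beta\le1),\qquad\lambda_\beta=2\Big(\frac\beta{\beta-1}\Big)^{\beta-1}\quad(\beta>1),$$

and

$$I_\beta(x)=x^2+\lambda_\beta(1-x)^{\min(\beta,1)},\qquad x\le1.$$

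Then $\lambda_1=2$. For $\beta<1$ the supremum is attained at $z_*=\beta/(2-\beta)$, so that $I_\beta(z_*)=1$.

*Theorem 1:* Let $g$ be positive and continuous, with mean zero. Suppose that one of the following holds, where $b>0$ and the asymptotic relations are for $|z|\to\infty$.

(a) $-\log g(z)\sim b\log|z|$. Put $\omega=1/r$.

(b) $-\log g(z)\sim b|z|^\beta$ with $0<\beta<2$. Put $\omega=\min_{0\le x\le1}\{x^2+I_\beta(x)/r\}$.

(c) $g$ is normal with variance $\sigma^2$. Put $\omega=\inf_{n\ge1}\{1/(r-v_n)+1/(1+v_n)\}$, where $v_n=(1/r+n/\sigma^2)^{-1}$.

(d) $-\log g(z)\sim b|z|^\beta$ with $\beta>2$. Put $\omega=1+1/r$.

If $\omega>1$, then $\sup_\alpha L_\alpha<\infty$. If $\omega=1$, then $L_\alpha\le T^{o(1)}$. If $\omega<1$, then $L_\alpha=T^{1-\omega+o(1)}$ as $\alpha\to1$.

Moreover, if $r<1$, then $\sup_\alpha L_\alpha<\infty$ for every error density with mean zero.

In case (b), $\omega-1$ has the sign of $r_\beta-r$, where

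$$r_\beta=\min_{0\le x<1}\frac{I_\beta(x)}{1-x^2}.$$

This critical ratio depends on neither $b$ nor $\nu$. For $1\le\beta<2$, it is found by requiring the quadratic $I_\beta(x)-r(1-x^2)$ to have a double root in $(0,1)$, which gives

$$r_\beta=\tfrac12\{\lambda_\beta-1+(1+2\lambda_\beta)^{1/2}\}.$$

This equals the golden ratio at $\beta=1$, where $\omega=1/r+1/(1+r)$. It tends to 3 as $\beta\to2$.

In case (c), the two denominators sum to $1+r$, so $\omega\ge4/(1+r)$. Equality holds if $v_n=(r-1)/2$ for some $n$. As $\sigma\to\infty$, the $v_n$ become dense in $(0,r)$. Thus the loss is bounded for all $\sigma$ if $r<3$. If $r>3$, it is polynomial for all large $\sigma$, with exponent tending to $(r-3)/(r+1)$.

### 3.2 Reduction, and Normal Errors

Write $W_n$ for $W_{1,n}$. Let $\pi_n$ and $\mu_n$ be the posterior distribution and mean of $\Theta$ given $W_1,\dots,W_n$, so that $m_1(k)=\mu_{N_k}$. Put

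$$\Psi(u)=\Pr\{X+\Theta>0,\text{ and }\mu_n\le-u\text{ for some }n\},$$

$$\Psi_*(u)=\Pr\{X+\Theta>1,\text{ and }\mu_n\le-u\text{ for some }n\le u^2\}.$$

We shall prove that

$$\Psi(u)\le\exp\{-\tfrac12\omega u^2+o(u^2)\}\quad\text{in cases (a)–(d)}, \tag{3.1}$$

$$\Psi_*(u)\ge\exp\{-\tfrac12\omega u^2+o(u^2)\}\quad\text{in cases (a)–(c)}. \tag{3.2}$$

These imply the assertions about $\omega$. The only unit contrasts are $\pm(1,-1)$, and reversing all signs preserves the hypotheses and the value of $\omega$. So (3.1) and Lemma 4 give the upper bounds.

For the lower bound, let $\omega<1$ and $u^2=2(1-\epsilon)\log T$. Apply Lemma 5 with $\ell=0$, $n=\lfloor u^2\rfloor$, and $q_0=q_1=\Phi(-u)$. Take $N$ to be the first $j$ with $\mu_j\le-u$, and $B=\{N\le n\}$. For large $T$ this gives

$$8R^0_\alpha+1\ge\Psi_*(u)/\Phi(-u)\ge T^{(1-\epsilon)(1-\omega)+o(1)}.$$

Let $\epsilon\to0$ and use Lemma 3.

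For any $g$, Doob's inequality applied to $\exp(-u\mu_n/r)$ gives

$$\Pr(\mu_n\le-u\text{ for some }n)\le\exp\{-u^2/(2r)+O(u)\}. \tag{3.3}$$

This proves (3.1) in case (a). With Lemma 4 it also proves the last sentence of the theorem.

In case (c), $\mu_n$ is normal with mean $\nu$ and variance $r-v_n$. Also, $X+\Theta-\mu_n$ is independent of $W_1,\dots,W_n$ and is normal with mean zero and variance $1+v_n$. Write $\omega_n=1/(r-v_n)+1/(1+v_n)$. For fixed $n$, the event

$$\{-u-1\le\mu_n\le-u,\ \ X+\Theta-\mu_n>u+2\}$$

has probability $\exp\{-\tfrac12\omega_nu^2+o(u^2)\}$. This proves (3.2).

For (3.1), decompose according to the first $n$ with $\mu_n\le-u$, which is positive for large $u$, and fix $j$. Each $n\le j$ contributes at most $\exp\{-\tfrac12\omega_nu^2+O(u)\}$. By (3.3), all $n>j$ together contribute at most

$$\exp\{-\tfrac12u^2[1/r+1/(1+v_j)]+O(u)\}.$$

As $j\to\infty$, the quantity in square brackets tends to $\lim\omega_n\ge\omega$. This completes case (c).

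### 3.3 Proof of (3.1) in Cases (b) and (d)

The hypotheses imply that, for every $\epsilon>0$,

$$\big|\log g(z)+b|z|^\beta\big|\le\epsilon|z|^\beta+C_\epsilon\quad\text{for all }z. \tag{3.4}$$

The constant $\lambda_\beta$ enters through the following inequality.

*Lemma 6:* Let $z\ge1$ and $x<z$. There are $z_1\in[0,z)$ and $t>0$ such that

$$t\{|y-z_1|^\beta-|y-z|^\beta\}<|y-x|^\beta\quad\text{for all real }y. \tag{3.5}$$

In case (b), given $\omega'<\omega$, they may be chosen so that also

$$(x^+)^2+\{x^2+t(z^2-z_1^2)\}/r>\omega'. \tag{3.6}$$

*Proof:* Multiplying $x$, $z$, and $z_1$ by a factor of at least one preserves (3.5) and (3.6). So we may take $z=1$. Note that $(x^+)^2+I_\beta(x)/r\ge\omega$ for all $x\le1$ in case (b), because $I_\beta(x)\ge I_\beta(0)$ for $x<0$.

Let $\beta\ge1$ and $x^+<z_1<1$. The expression in braces in (3.5) is negative for $y\le z_1$. By convexity, it is at most $\beta(1-z_1)(y-z_1)^{\beta-1}$ for $y>z_1$. Calculus gives

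$$\inf_{y>z_1}\frac{(y-x)^\beta}{\beta(y-z_1)^{\beta-1}}=\tfrac12\lambda_\beta(z_1-x).$$

So (3.5) holds for $0<t<\tfrac12\lambda_\beta(z_1-x)/(1-z_1)$. Letting $z_1\to1$, we can bring $x^2+t(1-z_1^2)$ arbitrarily close to $I_\beta(x)$.

Let $\beta<1$. Take $z_1=\max(x,z_*)$ and $t_0=\{(1-x)/(1-z_1)\}^\beta$. We have

$$(y-z_1)(1-x)=(y-x)(1-z_1)+(y-1)(z_1-x),$$

and $0\le z_1-x<1-x$. Subadditivity of $|\cdot|^\beta$ therefore gives

$$t_0\{|y-z_1|^\beta-|y-1|^\beta\}\le|y-x|^\beta.$$

The left side is negative at $y=x$, so (3.5) holds for $0<t<t_0$. As $t\to t_0$, the left side of (3.6) tends to $(x^+)^2+I_\beta(x)/r$ if $x\le z_*$. If $x>z_*$, it tends to $x^2+1/r\ge z_*^2+I_\beta(z_*)/r\ge\omega$. ∎

Fix $\omega'<\omega$, and note that $\omega\le1+1/r$. Write $V_z=\{\theta:|\theta+zu|<\epsilon u\}$. We claim that for each real $x$ and each $z\ge1$, there is an $\epsilon\in(0,1)$ such that, for large $u$,

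$$\Pr\{X+\Theta>0,\ \Theta\in V_x,\text{ and }\pi_n(V_z)\ge u^{-2}\text{ for some }n\}\le e^{-\omega'u^2/2}. \tag{3.7}$$

For large $u$, the first two conditions have probability at most

$$\exp\{-\tfrac12u^2[(x^+)^2+x^2/r-O(\epsilon)]\}. \tag{3.8}$$

This proves the claim when $x\ge z$. When $x<z$, take $z_1$ and $t$ from Lemma 6, and put

$$h(w)=\sup\{g(w-\theta)/g(w-\theta_1):\theta\in V_z,\ \theta_1\in V_{z_1}\}.$$

By Bayes's theorem,

$$\pi_n(V_z)\le\frac{\pi_n(V_z)}{\pi_n(V_{z_1})}\le\frac{\pi(V_z)}{\pi(V_{z_1})}\prod_{i\le n}h(W_i).$$

The right side of (3.5) minus the left is positive and continuous, and it is asymptotic to $|y|^\beta$ as $|y|\to\infty$. It is therefore at least a positive multiple of $1+|y|^\beta$. This remains true, uniformly, under small changes in $x$, $z$, and $z_1$. By (3.4), there is thus a $\gamma>0$ such that, for small $\epsilon$ and large $u$,

$$h(-yu)^t\,g(-yu-\theta)\le\exp\{-\gamma u^\beta(1+|y|^\beta)\}$$

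for all $y$ and all $\theta\in V_x$. Integration gives $E\{h(W_1)^t\mid\Theta=\theta\}\le C\exp(-\gamma u^\beta)$.

For large $u$ we have $\pi_0(V_z)<u^{-2}$. Applying Markov's inequality and summing over $n\ge1$, we find for $\theta\in V_x$ that

$$\begin{aligned}
\Pr\{\pi_n(V_z)\ge u^{-2}\text{ for some }n\mid\Theta=\theta\}
&\le Ce^{-\gamma u^\beta}\{u^2\pi(V_z)/\pi(V_{z_1})\}^t\\
&\le\exp\{-\gamma u^\beta-\tfrac12u^2[t(z^2-z_1^2)/r-O(\epsilon)]\}.
\end{aligned}$$

If $\beta>2$, the term $\gamma u^\beta$ yields (3.7). If $\beta<2$, multiply by (3.8) and use (3.6). This proves the claim.

It remains to pass from posterior probabilities to posterior means. Choose $\Lambda>2$ with $\Lambda^2/r>\omega$. By the maximal inequality for martingales, for large $u$ we have, outside an event of probability at most $e^{-\omega u^2/2}$,

$$|\Theta|\le\Lambda u\quad\text{and}\quad\int_{|\theta|>\Lambda u}|\theta|\,d\pi_n\le\tfrac12\ \text{ for all }n.$$

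When these inequalities hold, $\mu_n\le-u$ implies that $\pi_n[-\Lambda u,1-u]\ge1/(2\Lambda u)$.

Cover $[-\Lambda,\Lambda]\times[1,\Lambda]$ by finitely many of the open squares $(x-\epsilon,x+\epsilon)\times(z-\epsilon,z+\epsilon)$ supplied by the claim. For large $u$ they also cover $[-\Lambda,\Lambda]\times[1-1/u,\Lambda]$. Among the squares with $\Theta\in V_x$, one must then have $\pi_n(V_z)\ge u^{-2}$. Thus $\Psi(u)=O(e^{-\omega'u^2/2})$, and (3.1) follows.

### 3.4 Proof of (3.2) in Cases (a) and (b)

We exhibit a run of misleading observations. Fix $0\le x<1$, $y>1$, and $\zeta>0$, and consider the event

$$|\Theta+xu|\le1,\qquad X>xu+2,\qquad|W_i+yu|\le1\ \ (i\le n). \tag{3.9}$$

On this event, $X+\Theta>1$.

In case (b), take $n=\lceil\zeta u^{2-\beta}/(2b)\rceil$, which is $o(u^2)$, and put

$$f(z)=z^2/r+\zeta|y-z|^\beta.$$

By (3.4), the event (3.9) has probability $\exp\{-\tfrac12u^2[x^2+f(x)+o(1)]\}$. On it, again by (3.4), the posterior density of $-\Theta/u$ is proportional to

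$$\exp\{-\tfrac12u^2[f(z)+o(1)(1+z^2)]\},$$

where $o(1)$ is uniform in $z$ and in the observations.

Suppose that $f$ has a unique minimizer $z^0>1$. Since $f$ is continuous and $f(z)\ge z^2/r$, the set outside any neighborhood of $z^0$ contributes an exponentially small amount to the posterior mass and first absolute moment. Hence $-\mu_n/u\to z^0$ uniformly, and $\mu_n\le-u$ on (3.9) for large $u$. It now suffices to choose $y$ and $\zeta$ so that this supposition holds and $f(x)$ is arbitrarily close to $I_\beta(x)/r$.

If $1<\beta<2$, take $y=1+(\beta-1)(1-x)$. The function $f$ is strictly convex, and $f'(1)<0$ whenever

$$\zeta>\zeta_0=2/\{r\beta(y-1)^{\beta-1}\}.$$

Since $\zeta_0(y-x)^\beta=\lambda_\beta(1-x)/r$, we may let $\zeta$ decrease to $\zeta_0$.

If $\beta\le1$, take $\zeta>\lambda_\beta y^{2-\beta}/r$. The definition of $\lambda_\beta$ gives $y^2-z^2\le\lambda_\beta y^{2-\beta}|y-z|^\beta$ for all $z$, so $y$ is the unique minimizer of $f$. Let $y\to1$ and $\zeta\to\lambda_\beta/r$.

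Taking the infimum over $x\in[0,1)$ proves (3.2) in case (b).

In case (a), take $x=0$, $\zeta>y^2/r$, and $n=\lceil\zeta u^2/(2b\log u)\rceil$. Then (3.9) has probability $\exp\{-\tfrac12u^2[\zeta+o(1)]\}$. On this event the likelihood is at least $e^{-Cn}$ for $|\theta+yu|\le1$. Its integral against $\pi$ is therefore at least $\exp\{-\tfrac12u^2[y^2/r+o(1)]\}$.

For each $\epsilon>0$, the likelihood is at most $\exp\{-\tfrac12u^2[\zeta+o(1)]\}$ uniformly on $|\theta+yu|\ge\epsilon u$. Since $\zeta>y^2/r$ and $\pi$ has a finite mean, $-\mu_n/u\to y>1$ uniformly on (3.9). Letting $y\to1$ and $\zeta\to1/r$ proves (3.2). The proof of Theorem 1 is complete. ∎

## 4. SEVERAL TREATMENTS

We now take the model of Section 2.1 with any $K\ge2$. Let the errors be normal with variance $\sigma^2$, and let $\Theta$ be normal with mean $\nu$ and covariance matrix $\Sigma$, possibly singular. Define $r$ to be the maximum of $c'\Sigma c$ over unit contrasts.

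*Theorem 2:* (a) If $r<3$, then $\sup_\alpha L_\alpha<\infty$. If $r\ge3$, then

$$L_\alpha\le T^{(r-3)/(r+1)+o(1)}. \tag{4.1}$$

(b) Suppose that $S=I$, $\Sigma=rI$ with $r>0$, and $\nu=0$. With $v_n=(1/r+n/\sigma^2)^{-1}$, put

$$\omega^*=\inf_{n\ge0}\Big\{\frac2{2r-v_n}+\frac2{2+v_n}\Big\}.$$

If $\omega^*<1$, then $L_\alpha\ge T^{1-\omega^*+o(1)}$.

In the setting of (b), let $r>3$. If $\sigma^2$ is a positive integer multiple of $r(r-1)$, then some $v_n$ equals $r-1$, and (4.1) is an equality. So neither the constant 3 nor the exponent in (4.1) can be improved, for any $K$. Further, $\omega^*<1$ for all large $\sigma$. The term $n=0$ shows that $\omega^*<1$ for every $\sigma>0$ when $r>1+\sqrt5$.

*Proof of (a):* We use the reflection argument behind Lévy's inequality. Fix a unit contrast $c$, and let $V=c'(X+\Theta)$. Given $\mathcal F_k$, $V$ is normal, and hence symmetric about $c'm(k)$. Let $\tau$ be the first $k$ with $c'm(k)\le-u$. On $\{\tau=k\}$,

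$$\Pr(V>0\mid\mathcal F_k)=\Pr(V<2c'm(k)\mid\mathcal F_k)\le\Pr(V<-2u\mid\mathcal F_k).$$

Integrating and summing over $k$ gives $\Psi_c(u)\le\Pr(V<-2u)$. Since $V$ is normal with variance at most $1+r$, Lemma 4 applies with $\omega=4/(1+r)$. ∎

*Proof of (b):* Fix $n\ge0$ and $0<\epsilon<1/4$. Put

$$v=v_n,\qquad x=\frac{r-v}{2r-v}<\frac12,\qquad h=\frac v{2+v},\qquad u^2=\frac{4\log T}{1+2\epsilon}.$$

After $j\ge1$ uses of treatment $a$, its posterior mean is $\mu_{a,j}=(1-v_j/r)(\Theta_a+\bar Z_{a,j})$, where $\bar Z_{a,j}$ is the average error. Also $\mu_{a,0}=0$. Choose $\ell$ with $v_\ell/r<\epsilon$. By the strong law, we may choose $C_0$ so that, with positive probability, $|\bar Z_{a,j}|\le C_0$ for all $a\ge2$ and $j\ge1$.

Let $B$ be the event that these bounds hold, that

$$\mu_{1,n}\le-xu,\quad\Theta_1\ge(h-x)u,\quad|\Theta_2-(1-x)u|\le1,\quad|\Theta_a|\le1\ \ (a\ge3),$$

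and that the first $\ell$ patients receive treatment 2. For large $u$, the other conditions make every $\mu_{2,j}$ nonnegative, so the last has conditional probability at least $K^{-\ell}$.

The variables $\mu_{1,n}$, $\Theta_1-\mu_{1,n}$, and $\Theta_2$ are independent and normal, with variances $r-v$, $v$, and $r$. Moreover,

$$\frac{x^2}{r-v}+\frac{(1-x)^2}r=\frac1{2r-v},$$

the first term being absent when $n=0$. Therefore

$$\Pr(B)\ge\exp\{-\tfrac12u^2[1/(2r-v)+h^2/v+o(1)]\}. \tag{4.2}$$

We need a lower bound for $p_1$. Let $|s_1|\le s_2$, and suppose that $\theta_1\ge s_1u-C$, $\theta_2\le s_2u+C$, and $\theta_a\le C$ for $a\ge3$. The point whose first two coordinates are $(s_1+s_2)u/2$, and whose others vanish, lies in $\Gamma_1$. By Lemma 1(a) and the monotonicity of $p_1$ in each coordinate,

$$p_1(\theta)\ge\exp\{-\tfrac14u^2[(s_2-s_1)^2+o(1)]\}. \tag{4.3}$$

Let $N$ be the first $j$ with $\mu_{1,j}\le-xu$, so that $N\le n$ on $B$. Suppose that $B$ occurs, $k\ge\ell$, and $u$ is large. If $N_k<N$, then (4.3) with $s_1=-x$ and $s_2=1-x$ gives

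$$p_1(m(k))\ge q_0=\exp\{-(1+\epsilon)u^2/4\}.$$

If $N_k=N$, then $m_2(k)-m_1(k)\ge(1-\epsilon)u$, by the choice of $\ell$. Hence

$$p_1(m(k))\le q_1=\exp\{-(1-\epsilon)^2u^2/4\}.$$

Thus Lemma 5 applies for large $T$. On $B$, (4.3) with $s_1=h-x$ and $s_2=1-x$ gives

$$p_1(\Theta-e_1)\ge\exp\{-\tfrac14u^2[(1-h)^2+o(1)]\}.$$

Since $2h^2/v+(1-h)^2=2/(2+v)$, Lemma 5 and (4.2) yield

$$8R^0_\alpha+1\ge\exp\Big\{\frac{u^2}4\Big[(1-\epsilon)^2-\frac2{2r-v}-\frac2{2+v}+o(1)\Big]\Big\}.$$

Let $\epsilon\to0$, optimize over $n$, and use Lemma 3. ∎

## 5. DISCUSSION

Section 2 also applies to priors of bounded support. For these, $\Psi_c(u)$ vanishes for large $u$, and Lemma 4 gives a bounded loss. Truncating a normal prior therefore restores near optimality, however far out the truncation is made. Theorem 1 shows that one cannot in general remove the truncation and keep the conclusion.

The proofs explain why the scale of the errors is irrelevant for $\beta<2$. The misleading run in (3.9) has length of order $u^{2-\beta}/b$, so a change of scale alters its length but not the exponential order of its probability. For normal errors the run has bounded length, and the infimum over integers in Theorem 1(c) brings in $\sigma$. For $\beta>2$, even one such observation is too improbable to matter.

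The results have limitations. The relevant deviations are of size $(2\log T)^{1/2}$, and the terms $o(1)$ may decay slowly, so the exponents should not be read as approximations for moderate $T$. On the boundary $\omega=1$ we have shown only that the loss is smaller than any positive power of $T$. For several treatments we have found the largest possible exponent for each $r>3$, but not the exponent for every choice of $S$, $\Sigma$, and $\sigma$.
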